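# Complexity of Decentralized Control: The Order of Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized MDPs with event-driven interactions are NEXP-complete in general. We determine how their complexity depends on the *order* of the interactions, for exact finite-horizon planning with two agents who share only a clock and who write and read each dependency at fixed steps. A width parameter measures the disagreement between the agents' orders. Problems with $d$ dependencies and width $w$ can be solved in nondeterministic time $2^{O(d)}$ and simultaneous space $2^{O(w)}$, up to polynomial factors, and we prove a matching completeness theorem. Moreover, *every* ordering of large width supports hard problems. As a result, each infinite class of orderings that is closed under deleting dependencies gives a PSPACE-complete problem if its width is bounded, and a NEXP-complete problem otherwise.

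## 1 Earlier proofs of NEXP-completeness

We start with the results that ours refine. Bernstein et al. [1] proved that finite-horizon Dec-MDPs are NEXP-complete. Their reduction shows each of two agents a board location and asks for a tile. The agents then repeat their locations, and are kept honest by a check on one secretly chosen bit.

Allen and Zilberstein [2] adapt this argument to the event-driven model of Becker et al. [3], in which agents have separate states and rewards and interact only through listed *dependencies*. Their Theorem 5 states that the model is still NEXP-complete, and their Theorem 6 states that logarithmically many dependencies put it in NP. (We use the numbering of their supplement.) Witwicki and Durfee [4] bound the cost of planning by other measures of coupling.

This leaves open which arrangements of dependencies cause the hardness. In the reduction of [2], every event has a fixed step at which it may occur and a fixed step at which it is read. We call such problems *scheduled*. For two agents whose only shared state is the clock, we classify all their arrangements by a single *width*.

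- Scheduled problems of logarithmic width are in PSPACE, however many dependencies they have (Theorem 1).
- Every arrangement of large width can encode TILING on a board exponentially large in that width (Theorem 2).
- When both are at least logarithmic, the number of dependencies and the width correspond, up to constant factors, to the logarithms of nondeterministic time and space (Theorem 3).
- Each class of arrangements closed under deletion gives a problem that is in NP, PSPACE-complete, or NEXP-complete (Theorem 4).

Long delays alone are harmless. So is an exchange in which each agent writes a long string and then reads the other's in order. Yet one further bit, written after such an exchange, makes the problem NEXP-complete.

These results also bear on the proof in [2]. Each event there is read at the very next step, which by Theorem 1 cannot give NEXP-hardness unless PSPACE = NEXP. The explanation lies in its Generate phase. The position bits of agent 1 depend on the variables $index_1$ and $value_1$, which belong to agent 2, and no dependency expresses this coupling. Our Theorem 2 proves their hardness claim without it.

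Our upper bound builds on the common-information approach of Nayyar et al. [5], and on Mahajan's proof that past local states can be discarded when actions are shared [6]. The lower bounds use Savitch's midpoint recursion [7], complementary edge codes as in reductions from tiling to exact cover [8], and the hidden clause of Papadimitriou and Tsitsiklis [9].

### 1.1 The TILING problem

We use rectangular boards. An instance gives a set $L$ of tile-types, an origin tile $\tau_0\in L$, relations $\mathit{Hor},\mathit{Ver}\subseteq L\times L$, and positive integers $\ell,m$ in unary. It asks for a *consistent* tiling
$$\tau:\{0,\dots,2^\ell-1\}\times\{0,\dots,2^m-1\}\to L,$$
meaning that $\tau(0,0)=\tau_0$ and, whenever both cells exist,
$$(\tau(x,y),\tau(x+1,y))\in \mathit{Hor},\qquad (\tau(x,y),\tau(x,y+1))\in \mathit{Ver}.$$

We rely on the standard encoding of machine configurations as rows [8].

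**Fact 1.** For each nondeterministic one-tape Turing machine, a polynomial-time map sends inputs to systems $(L,\tau_0,\mathit{Hor},\mathit{Ver})$ with the following property. Suppose all computations on an input of length $n$ halt within $t$ steps and use at most $s\ge n$ cells. Then, for any $2^\ell\ge s+2$ and $2^m\ge t+2$, a consistent tiling exists if and only if the input is accepted.

In particular, TILING is NEXP-hard.

## 2 Scheduled Dec-MDPs and their width

**Definition 1 (Scheduled Dec-MDP).** Two agents act at steps $t=1,\dots,T$. Agent $i$ has finite sets of states $S_i$ and actions $A_i$, an initial state, rewards $R_i^t(s,a)$, and transition probabilities $P_i^t$.

There is a set $D$ of $d$ dependencies. Each $e\in D$ has a *sender* $i$, a writing step $f_e$, an event $E_e\subseteq S_i\times A_i\times S_i$, and a reading step $r_e>f_e$. Its bit $z_e$ is 1 exactly when the sender's transition at step $f_e$ lies in $E_e$. At step $r_e$ the other agent, the *receiver*, chooses an action, makes a transition whose probabilities may depend on $z_e$, and observes $z_e$. Transitions are otherwise independent.

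An agent *touches* $e$ when it writes or reads it. Each agent touches at most one dependency per step.

Each agent observes its own state, and its policy may use its whole history. We ask whether some joint policy has expected total reward, summed over both agents, at least a given threshold. Deterministic policies suffice, since randomized ones are mixtures of them. The tables for all steps are listed, with rational entries, and $N$ denotes the input length.

This is a special case of the event-driven model of [2, 3]. The shared state is the clock, which makes all events proper, and dependency $e$ is attached to all of the receiver's state-action pairs at time $r_e$.

**Definition 2 (Pattern).** The *pattern* of a scheduled Dec-MDP consists of the set $D$, the sender of each dependency, and the orders $<_1$ and $<_2$ in which the agents touch the dependencies. For sets, $U<_iV$ means that agent $i$ touches all of $U$ before any of $V$.

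**Definition 3 (Width).** A *$k$-crossing* is a pair of $k$-element sets with $U<_1V$ and $V<_2U$. For $Z\subseteq D$, let $\operatorname{cr}(Z)$ be the largest $k$ for which $Z$ contains a $k$-crossing. Let $\Lambda_i$ be the set of dependencies that agent $i$ reads and after which it writes nothing. The *width* is
$$w=\max\{\operatorname{cr}(D\setminus\Lambda_1),\ \operatorname{cr}(D\setminus\Lambda_2)\}.$$

The sets $\Lambda_1$ and $\Lambda_2$ are disjoint, and $\Lambda_i$ is a final segment of $<_i$. If one agent writes everything and the other reads in the same order, the width is 0, whatever the delays. The width is also 0 if each agent first writes a string and then reads the other's in order.

Large width has just two causes.

**Definition 4 (Obstruction).** A *$k$-obstruction* consists of $k$-element sets $U,V$ and a naming of the agents as *encoder* and *decoder*, in one of two arrangements.

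- *Overtaking.* The encoder writes $U$ and later writes $V$. The decoder reads $V$ before $U$.
- *Answered exchange.* The encoder writes $U$, later reads $V$, and later still writes some dependency $c$. The decoder writes $V$ before reading $U$.

Nothing is assumed about the orders inside $U$ and $V$, or about other dependencies. If a $k$-obstruction exists, one can be found in polynomial time by trying all ways of cutting each order into a prefix and a suffix.

**Proposition 1.** A pattern with a $k$-obstruction has width at least $k$. A pattern of width at least $2k-1$ has a $k$-obstruction.

*Proof.* If agent $i$ is the encoder, then $U\cup V$ avoids $\Lambda_i$. This gives the first claim.

For the second, suppose by symmetry that $D\setminus\Lambda_1$ contains a $(2k-1)$-crossing $U,V$. Shrink each set to $k$ elements with a common sender. If the two senders coincide, we have an overtaking. It is impossible for agent 2 to send $U$ and agent 1 to send $V$, since $u\in U$ and $v\in V$ would satisfy
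$$r_u<f_v<r_v<f_u<r_u.$$
In the remaining case agent 1 sends $U$ and reads $V$. Since $V$ avoids $\Lambda_1$, agent 1 writes something after reading all of $V$, so the exchange is answered. □

Small width, in turn, gives a decomposition.

**Proposition 2.** In polynomial time we can partition $D$ into $X,Z_0,Z_1,Z_2$ so that:

1. $|X|\le4w$, and $\operatorname{cr}(Z_j)\le w$ for each $j$;
2. $Z_1\subseteq\Lambda_2$ and $Z_2\subseteq\Lambda_1$;
3. ignoring $X$, agent $i$ touches first $Z_0$, then $Z_i$, then $Z_{3-i}$.

*Proof.* Let $M=D\setminus(\Lambda_1\cup\Lambda_2)$. For each $i$, put into $X$ the last $w$ elements of $M$ and the first $w$ elements of $\Lambda_{3-i}$, both in the order $<_i$. If a set has fewer elements, take them all. Let $Z_0=M\setminus X$ and $Z_i=\Lambda_{3-i}\setminus X$. Each $Z_j$ avoids $\Lambda_1$ or $\Lambda_2$, so (1) and (2) hold.

For (3), the set $Z_{3-i}\subseteq\Lambda_i$ comes last for agent $i$. Suppose an element of $Z_i$ precedes an element of $Z_0$ in $<_i$. Then the first $w+1$ elements of $\Lambda_{3-i}$ precede the last $w+1$ elements of $M$ in that order. The other agent touches all of $M$ before $\Lambda_{3-i}$. This gives a $(w+1)$-crossing in $D\setminus\Lambda_i$, a contradiction. □

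## 3 The upper bound

**Theorem 1 (Upper Bound).** Scheduled Dec-MDPs with $d$ dependencies and width $w$ can be decided by a nondeterministic algorithm that uses time $2^{O(d)}N^{O(1)}$ and, simultaneously, space $2^{5w}N^{O(1)}$.

A policy may be too large to store in this space. The algorithm will guess it piece by piece, in an order that never requires a discarded piece again.

Fix the partition of Proposition 2, and split the steps of agent $i$ into three intervals, possibly empty. The *first* ends when it finishes touching $Z_0$. The *third* begins when it starts reading $Z_{3-i}$. The *second* lies between them and contains its steps for $Z_i$. The agent writes nothing in its third interval.

### 3.1 The form of an optimal policy

**Proposition 3.** There is an optimal joint policy in which each action depends only on the step, the agent's current state, and the bits it has previously touched. Moreover, in its third interval, agent $i$ ignores the bits of $Z_i$.

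*Proof.* Let $\eta_i$ be a state-action trajectory of agent $i$, and let $z\in\{0,1\}^D$. Define $q_i(\eta_i,z)$ as the product of the transition probabilities along $\eta_i$, with incoming bits taken from $z$. Set it to 0 if $\eta_i$ disobeys the agent's policy or writes a bit that disagrees with $z$. By the chain rule,
$$\Pr[\eta_1,\eta_2,z]=q_1(\eta_1,z)\,q_2(\eta_2,z).\tag{1}$$
The same factorization holds for the first $t-1$ steps.

Fix the policy of agent 2 in an optimal pair, and let $y$ be the bits agent 1 has touched before step $t$. These include every bit agent 2 has read so far. When we condition on agent 1's history, the factor $q_1$ cancels. Hence the conditional law of agent 2's history depends only on $(t,y)$, and not on agent 1's policy.

That law determines agent 2's expected reward at step $t$, and the law of any bit agent 1 reads at step $t$. So agent 1 faces a finite-horizon MDP with states $(t,s,y)$. We replace its policy by an optimal deterministic Markov policy for that MDP.

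In its third interval, agent 1 can affect only its own reward. Put
$$\beta(z)=\sum_{\eta_2}q_2(\eta_2,z).$$
Summing over the steps after agent 2's last write contributes a factor of 1. Thus $\beta$ does not depend on the bits of $\Lambda_2$, which include those of $Z_1$. Since agent 1 has finished writing, (1) shows that the conditional law of its unread bits is proportional to $\beta(y,\cdot)$. Its remaining problem is therefore an MDP whose state omits the bits of $Z_1$. We use an optimal Markov policy of that MDP in the third interval.

Finally, hold the new policy of agent 1 fixed and repeat the argument for agent 2. □

### 3.2 Evaluating a policy while guessing it

To carry probabilities and rewards together, we compute with expressions $a+\varepsilon b$, where $a,b$ are rational and $\varepsilon^2=0$.

Take a policy as in Proposition 3, and fix $z$. Define a matrix $K_i^t(z)$, indexed by $S_i$, whose $(s,s')$ entry is
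$$P_i^t(s'\mid s,a)\,\bigl(1+\varepsilon R_i^t(s,a)\bigr).$$
Here $a$ is the action prescribed in state $s$ under $z$. At a reading step, $P_i^t$ uses the appropriate bit of $z$. At a writing step, we replace the entry by 0 if $(s,a,s')$ would write a bit that disagrees with $z$.

Let $W_i(z)$ be the sum of the initial state's row in $K_i^1(z)\cdots K_i^T(z)$. Expanding the products and applying (1) gives
$$\sum_zW_1(z)W_2(z)=1+\varepsilon\cdot(\text{value of the joint policy}).\tag{2}$$

We compute this sum with a subroutine. Let $Z\subseteq D\setminus X$ satisfy $\operatorname{cr}(Z)\le w$. For each agent, take an interval of steps in which it touches all of $Z$ and nothing outside $Z\cup X$. A *rule* for that interval is a table of actions, indexed by the step, the state, and the previously touched bits of $Z\cup X$. Given a rule, let $M_i(\xi,\zeta)$ be the product of agent $i$'s matrices over its interval, where $\xi\in\{0,1\}^X$ and $\zeta\in\{0,1\}^Z$.

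**Proposition 4.** There is a nondeterministic procedure, a *sweep*, that visits each $\zeta\in\{0,1\}^Z$ once and at that visit holds $M_1(\xi,\zeta)$ and $M_2(\xi,\zeta)$ for all $\xi$. The matrices of each run come from a single pair of rules, and every pair of rules occurs in some run. A sweep uses space $2^{5w}N^{O(1)}$ and time $2^{|Z|+O(w)}N^{O(1)}$.

*Proof.* Let $B_i^j$ be the first $j$ elements of $Z$ in $<_i$, and put $C_j=B_1^j\cap B_2^j$. The sets $C_j$ increase from $\emptyset$ to $Z$. The sets $B_1^j\setminus C_j$ and $B_2^j\setminus C_j$ have equal size and form a crossing, so each has at most $w$ elements.

*Block $j$* of an agent's interval consists of the steps before which it has touched exactly $j$ elements of $Z$. The two agents' blocks need not occur at the same time.

We use recursive calls $(j,h)$, where $h\in\{0,1\}^{C_j}$. A call receives the product of agent $i$'s matrices over blocks $0,\dots,j-1$, for each $i$, each $\xi$, and each extension of $h$ to $B_i^j$. This is at most $2^{5w}$ matrices per agent. The initial call receives identity matrices.

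The call guesses all rule entries in block $j$ whose bits on $B_i^j$ extend $h$, and multiplies through that block. If $j=|Z|$, this is the visit to $\zeta=h$. Otherwise it now has the products for all extensions of $h$ to $B_i^{j+1}$. It then calls $(j+1,h')$ for each extension $h'$ of $h$ to $C_{j+1}$.

An entry in block $j$ with bits $y$ on $B_i^j$ is guessed and consulted in exactly one call, namely $(j,y|_{C_j})$. The guesses therefore define one pair of rules, and can define any pair.

The recursion has depth $|Z|+1$ and at most $(|Z|+1)2^{|Z|}$ calls. If $Q$ is the product of the input denominators, all coefficients have common denominator $Q^{T+1}$ and magnitude $2^{O(N)}$. They thus have polynomial length, and the bounds follow. □

*Proof of Theorem 1.* Write $z=(\xi,\zeta_0,\zeta_1,\zeta_2)$ according to the partition. By Proposition 3, the products over agent $i$'s three intervals have the form
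$$F_i(\xi,\zeta_0),\qquad G_i(\xi,\zeta_0,\zeta_i),\qquad H_i(\xi,\zeta_0,\zeta_{3-i}).$$
Let $s_i^0$ be the initial states. For fixed $\xi$ and $\zeta_0$, the sum of $W_1W_2$ over $\zeta_1,\zeta_2$ equals
$$\sum F_1[s_1^0,s_1]\,F_2[s_2^0,s_2]
\Bigl(\sum_{\zeta_1}G_1[s_1,s_1']\,H_2[s_2',s_2'']\Bigr)
\Bigl(\sum_{\zeta_2}G_2[s_2,s_2']\,H_1[s_1',s_1'']\Bigr),\tag{3}$$
where the outer sum ranges over $s_i,s_i',s_i''\in S_i$ for $i=1,2$.

Sweep $Z_0$, using the two first intervals. At the visit to $\zeta_0$, run two inner sweeps:

1. Sweep $Z_1$, using agent 1's second interval and agent 2's third. Accumulate the first parenthesis of (3) for all $\xi$ and all states.
2. Sweep $Z_2$, using agent 2's second interval and agent 1's third. Accumulate the second parenthesis in the same way.

Then add (3), for every $\xi$, to a running total.

The inner sweeps guess disjoint parts of the policy. They may guess afresh for each $\zeta_0$, because each agent knows $\zeta_0$ after its first interval. So the runs compute (2) for exactly the policies of Proposition 3. We accept if the value reaches the threshold. All sums have polynomial length, and since $w\le d$, Proposition 4 gives the claimed bounds. □

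By Savitch's theorem [7], scheduled problems of width $O(\log N)$ are in PSPACE.

## 4 The lower bound

Given a TILING instance, let $b$ be the least positive integer with $2^{2^b}\ge|L|$. Give the tile-types distinct binary codes of length $2^b$. For $p\in\{0,1\}^b$, write $\lambda[p]$ for bit $p$ of the code of tile $\lambda$. Set
$$k=\ell+m+b+1.$$

**Theorem 2 (Lower Bound for Every Pattern).** A polynomial-time algorithm takes a TILING instance and any pattern containing a $k$-obstruction, and outputs a scheduled Dec-MDP with exactly that pattern. The Dec-MDP has a policy of non-negative value if and only if a consistent tiling exists. In particular, this applies to every pattern of width at least $2k-1$.

### 4.1 The basic reduction

The encoder receives a random $k$-bit string $u$. It must produce a $k$-bit string $v$ from which the decoder can recover $u$. Local checks will allow such an encoding only if the board can be tiled.

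We schedule the $2d$ writes and reads at distinct steps, in any order consistent with the pattern. We leave a few idle steps before, between, and after them. Dependencies outside the obstruction get empty events, so their bits are always 0. Strings on $U$ and $V$ are indexed in the encoder's order.

The encoder goes through four stages.

**Stage 1: Select.** It draws, and observes, a uniformly random *check* $\kappa\in\{0,\dots,k-1\}$.

**Stage 2: Generate.** It draws $k$ independent uniform bits, each of which is written on the next member of $U$. They form $u=(x,y,p,\sigma)$, with fields of lengths $\ell,m,b,1$. Between the draws, its actions name tiles:

- After $x$, it names a tile $\mathit{low}$. A register $\mathit{high}$ is set to a special symbol $\top$.
- Before each bit of $y$, most significant first, it names a tile $\mathit{mid}$. If the bit is 0, then $\mathit{high}:=\mathit{mid}$. Otherwise $\mathit{low}:=\mathit{mid}$.
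- After $y$, and before $p$ and $\sigma$, it names a tile $\mathit{right}$.

**Stage 3: Encode.** Its actions choose a string $v$, one bit at each step where it touches $V$.

- In an overtaking, these bits are written on $V$. We call every run *live*.
- In an answered exchange, the decoder has written independent uniform bits on $V$, and the encoder's actions are guesses at them. The run is *live* if all the guesses are right. The event of $c$ occurs exactly in live runs.

In either case, $V$ carries $v$ in a live run.

**Stage 4: Test.** Define the $(k-1)$-bit *address*
$$\alpha(u)=\bigl((x+\sigma)\bmod 2^\ell,\ y,\ p\bigr).$$
A check $\kappa\ge1$ requires $v_\kappa=\alpha(u)_\kappa$. Check 0 requires all of the following:

1. If $x=y=0$, then $\mathit{low}=\tau_0$.
2. Either $\mathit{high}=\top$ or $(\mathit{low},\mathit{high})\in \mathit{Ver}$.
3. Either $x=2^\ell-1$ or $(\mathit{low},\mathit{right})\in \mathit{Hor}$.
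4. If $\sigma=0$, then $v_k=\mathit{low}[p]$. If $\sigma=1$, then $v_k=1-\mathit{right}[p]$.

The decoder has one task. Whenever it reads a member of $U$, its action is a prediction of the bit it is about to see.

### 4.2 Details of the reduction: rewards and state space

**Rewards.** At the last step of a live run, the encoder receives $-1$ if it fails its check, and the decoder receives $-1$ if any prediction was wrong. All other rewards are 0. Thus a policy has non-negative value exactly when no run of positive probability is penalized.

**States and Actions.** Both agents have actions $L\cup\{0,1\}$, and an action of the wrong kind is treated as a fixed default. The encoder stores $\kappa$, its four tile registers, $p$, $\sigma$, and a constant number of further bits:

- the last bit drawn, and whether the run is still live;
- whether $x=y=0$, and whether $x=2^\ell-1$;
- the bit of $v$ being checked;
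- for $\kappa\ge1$, the bit $u_\kappa$ and, if it lies in $x$, the conjunction of the less significant bits of $x$.

The last item and $\sigma$ determine $\alpha(u)_\kappa$. So the encoder has polynomially many states.

The decoder stores whether it has erred. In an answered exchange it also stores its last random bit and $z_c$, which tells it whether the run is live. All events, transitions, and rewards are therefore local, and the construction takes polynomial time.

### 4.3 The proof of correctness

We first interpret the tiles named in Stage 2. Assign the initial $\mathit{low}$ to row 0 and $\top$ to row $2^m$. Assign the tile $\mathit{mid}$ named after the prefix $y_1\cdots y_j$ to the row with binary expansion $y_1\cdots y_j10\cdots0$. Each row from 1 to $2^m-1$ corresponds to exactly one prefix.

By induction, after a $j$-bit prefix of value $a$, the registers $\mathit{low}$ and $\mathit{high}$ hold the tiles of rows $a2^{m-j}$ and $(a+1)2^{m-j}$. At the end, they hold the tiles of rows $y$ and $y+1$.

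**Proposition 5.** If a consistent tiling exists, some joint policy has value 0.

*Proof.* Let $\tau$ be the tiling, and take column numbers modulo $2^\ell$. The encoder names the tiles of $\tau$ in column $x$, sets $\mathit{right}=\tau(x+1,y)$, and chooses
$$v=f(u):=\bigl(\alpha(u),\ \tau(x+\sigma,y)[p]\oplus\sigma\bigr).$$
This passes every check.

Each address $(x',y,p)$ comes from exactly two strings, $(x',y,p,0)$ and $(x'-1,y,p,1)$. Their images under $f$ have opposite last bits, so $f$ is a bijection. The decoder knows the string on $V$ before it reads any of $U$, and predicts that string's preimage under $f$. In a live run it makes no error. □

**Proposition 6.** If some joint policy has non-negative value, a consistent tiling exists.

*Proof.* Fix a deterministic such policy. For each $(\kappa,u)$ there is exactly one live run, and it has positive probability. In an overtaking, this holds because there is no other randomness. In an answered exchange, each guess is determined by $\kappa$, $u$, and the earlier bits of $V$, so exactly one string is guessed without error. Let $f_\kappa(u)$ be the string on $V$ in this run.

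Now consider the decoder in a live run where $V$ carries $v$. Each prediction is determined by $v$ and the bits of $U$ already read. Indeed, its only other observations are constants: the zeros outside the obstruction, and possibly $z_c=1$. Hence there is exactly one string $g(v)$ on $U$ that it would predict without error. The map $g$ does not depend on $\kappa$.

Since the decoder is never penalized,
$$g(f_\kappa(u))=u\qquad\text{for all }\kappa,u.$$
So $g$ maps $\{0,1\}^k$ onto itself and is a bijection. *All the maps $f_\kappa$ therefore equal the single bijection $f=g^{-1}$.* The checks $\kappa\ge1$ together show that $f(u)$ begins with $\alpha(u)$.

Now take the runs with $\kappa=0$. Until it finishes writing $U$, the encoder has read only zeros, so each tile it names depends only on the bits of $u$ drawn so far. The assignment of tiles to rows thus defines a map $\tau(x,y)$. Also, $\mathit{right}$ is a function $\rho(x,y)$, independent of $p$ and $\sigma$. Conditions 1 and 2 give the origin and vertical constraints for $\tau$.

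For $x<2^\ell-1$, the distinct strings $(x,y,p,1)$ and $(x+1,y,p,0)$ have the same address. Since $f$ is injective, their images have different last bits. By condition 4,
$$\rho(x,y)[p]=\tau(x+1,y)[p].$$
This holds for every $p$, so $\rho(x,y)=\tau(x+1,y)$. Condition 3 now gives the horizontal constraints. □

Together with Proposition 1, these two propositions prove Theorem 2.

### 4.4 Discussion of the reduction

The reductions in [1, 2] rely on hiding from each agent which of its bits will be checked. Our encoder is told its check at the start. It still cannot cheat, because the code has no spare words: every other choice of $v$ already decodes to another string. In an overtaking, the decoder has two states and deterministic transitions, so the encoder can reconstruct everything the decoder sees and does.

Theorem 2 also gives hardness at intermediate widths. Take any patterns $\Pi_n$ that can be generated in time $n^{O(1)}$ and have width $w(n)=\omega(\log n)$. Then every language in $\mathrm{NTIME}(2^{w(n)/7})$ reduces in polynomial time to problems with these patterns. To see this, apply Fact 1 to the quadratic one-tape simulation of its machine. We obtain
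$$\ell=w(n)/7+O(1),\qquad m=2w(n)/7+O(1),\qquad b=O(\log\log n),$$
so $2k-1\le w(n)$ for large $n$.

## 5 Subclasses of interactions

### 5.1 Bounded number and width

Write $\mathrm{NTISP}(t,s)$ for the languages accepted by nondeterministic machines that obey the time bound $t$ and the space bound $s$ simultaneously. Both exponents in Theorem 1 are matched, up to constant factors.

**Theorem 3 (Time and Space).** Let $d(n)$ and $w(n)$ be integer functions computable in time $n^{O(1)}$, with $\log n\le w(n)\le d(n)\le n^{O(1)}$. A language lies in
$$\mathrm{NTISP}\bigl(2^{O(d(n))},\,2^{O(w(n))}\bigr)$$
if and only if it has a polynomial-time many-one reduction taking inputs of length $n$ to scheduled Dec-MDPs with $O(d(n))$ dependencies and width $O(w(n))$. This remains true if one agent writes all dependencies and the other has two states and deterministic transitions.

*Proof.* Given such a reduction, apply Theorem 1, noting that $N=n^{O(1)}\le2^{O(w(n))}$.

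Conversely, simulate the language's machine on one tape. Fact 1 gives a TILING instance with $\ell=O(w(n))$, $m=O(d(n))$, and $b=O(\log\log n)$. We use the overtaking construction, except that the row number is passed directly to the decoder.

The encoder makes the same draws and names tiles as before. It writes $y$ on a separate set $Y$ of $m$ dependencies, and only $(x,p,\sigma)$ on $U$. We omit $y$ from the address, so that $k=|U|=|V|=\ell+b+1$. The decoder reads $Y$, then $V$, then $U$, each in the order written. It predicts only the bits of $U$.

The maps $f$, $f_\kappa$, and $g$ in Section 4.3 now have $y$ as a parameter. For each fixed $y$, the encoding in Proposition 5 is a bijection, and in Proposition 6 every $f_\kappa$ equals $g^{-1}$. The final step of Proposition 6 compares only strings with the same $y$. Both proofs therefore apply.

There are $2k+m=O(d(n))$ dependencies. Whenever two are read in the opposite order from their writing, the one written first belongs to $U$. So the width is at most $k=O(w(n))$. □

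Logarithmic $d$ and $w$ give NP. Polynomial $d$ and logarithmic $w$ give PSPACE. Polynomial $d$ and $w$ give NEXP.

### 5.2 Classes of patterns

Call a class of patterns *hereditary* if it is closed under deleting and renaming dependencies. We consider inputs promised to have a pattern in the class.

**Theorem 4 (Classification).** For every hereditary class $\mathcal C$, the decision problem for scheduled Dec-MDPs with patterns in $\mathcal C$ is:

1. in NP, if the patterns have bounded size;
2. PSPACE-complete, if they have unbounded size and bounded width;
3. NEXP-complete, if they have unbounded width.

The upper bounds follow from Theorem 1 and Savitch's theorem. For the lower bounds we use the Erdős–Szekeres theorem [10]: given two linear orders on $n^2$ elements, there are $n$ elements on which the orders agree or are opposite.

*Proof of Lower Bounds.* In case 2, deleting dependencies gives arbitrarily large patterns in $\mathcal C$ that all have the same single sender. Such a pattern with $n$ dependencies in opposite orders has width $\lfloor n/2\rfloor$. Since the width is bounded, $\mathcal C$ contains the single-sender pattern with agreeing orders in every size.

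We reduce from quantified Boolean formulas in conjunctive normal form, following [9]. The sender goes through the variables in quantifier order. It chooses the existential values, draws the universal values at random, and writes each value on a dependency. The receiver privately draws a clause at the start. It records whether the values it reads satisfy that clause, and gets $-1$ at the end if they do not. The sender never learns the clause, so value 0 is attainable exactly when the formula is true.

In case 3, Proposition 1 gives arbitrarily large obstructions. It remains to produce one of a requested size in polynomial time.

Delete everything outside an obstruction. In an answered exchange, the decoder necessarily reads $c$ after writing $V$. By discarding at most half of $U$, we arrange that it reads $c$ before all of $U$ or after all of $U$. For either kind of obstruction, apply the Erdős–Szekeres theorem inside $U$ and inside $V$, and trim them to equal size.

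The resulting pattern is determined by its size and one of finitely many types. The type records the encoder, the kind of obstruction, the position of $c$, and whether the orders agree on each of $U$ and $V$. Some type occurs in arbitrarily large sizes, and by deletion it occurs in every size. Patterns of this fixed type can be generated in polynomial time, so Theorem 2 gives a reduction from TILING. □

### 5.3 An unscheduled case

The model of [2, 3] also lets a reading take place in some of the receiver's states and not in others. A short adaptation of the two-location test of [1] shows that Theorem 1 does not extend to this setting unless PSPACE = NEXP.

**Proposition 7.** If the receiver may skip readings according to its state, the problem is NEXP-hard even when there is a single sender and each dependency can be read only at the step after it is written.

*Proof.* The sender draws an offset $\delta\in\{(0,0),(1,0),(0,1)\}$ and then, bit by bit, a uniform cell $q$. Let $q'=q+\delta$, with wraparound. The sender writes $q$ and $q'$ on two interleaved tracks of dependencies. It writes each coordinate least significant bit first, so one carry bit suffices.

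It then names a tile for each cell and writes their codes on the respective tracks. It gets $-1$ unless all of the following hold:

- the tiles are equal when $\delta=(0,0)$;
- they are compatible when $q'$ is the right or upper neighbor of $q$;
- the first is $\tau_0$ when $q$ is the origin.

The receiver privately draws one track and reads only that track. It must predict each bit of the tile code, and gets $-1$ if it errs.

Following a consistent tiling gives value 0. Conversely, under a deterministic policy of value 0, the receiver's predictions define one map from cells to tiles for each track. The zero offset forces the two maps to coincide. The sender's other conditions then make this map a consistent tiling. □

Our classification concerns exact values, two agents, and a deterministic shared state. We leave open its analogues for approximate planning, larger teams, and a random shared state.

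## References

[1] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27(4):819–840, 2002.

[2] M. Allen and S. Zilberstein. Complexity of decentralized control: Special cases. In *Advances in Neural Information Processing Systems 22*, 2009. With supplemental materials.

[3] R. Becker, S. Zilberstein, and V. Lesser. Decentralized Markov decision processes with event-driven interactions. In *Proceedings of AAMAS*, pages 302–309, 2004.

[4] S. J. Witwicki and E. H. Durfee. Towards a unifying characterization for quantifying weak coupling in Dec-POMDPs. In *Proceedings of AAMAS*, pages 29–36, 2011.

[5] A. Nayyar, A. Mahajan, and D. Teneketzis. Decentralized stochastic control with partial history sharing: A common information approach. *IEEE Transactions on Automatic Control*, 58(7), 2013.

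[6] A. Mahajan. Optimal decentralized control of coupled subsystems with control sharing. *IEEE Transactions on Automatic Control*, 58(9), 2013. arXiv:1112.6220.

[7] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2):177–192, 1970.

[8] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, pages 331–363. Marcel Dekker, 1997.

[9] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

[10] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470, 1935.
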